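\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\X}{\mathbf{X}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vc}{\mathbf{c}}
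\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vths}{\boldsymbol{\theta}^\star}
\newcommand{\vtt}{\tilde{\boldsymbol{\theta}}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\kb}{\bar{k}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tv}{D_{\mathrm{TV}}}

\title{Spike-and-Slab Posterior Sampling from Pairwise Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study posterior sampling in the linear model $\y=\X\vths+\vxi$, where $\X\in\R^{n\times d}$ and $\vths$ has a spike-and-slab prior with expected sparsity $k$. Kumar, Sarkar, Tian, and Zhu gave a sampler for every signal-to-noise ratio (SNR) under a restricted isometry assumption that random matrices meet with $n\approx k^3$ rows. They later reduced the count to $n\approx k^{1.5}$ for Gaussian matrices.

We show that neither restricted isometry nor a random design is needed. Let $\X$ be any fixed matrix with unit columns whose pairwise inner products have magnitude at most $1/(\sqrt k\,\mathrm{polylog}(d))$, and let the prior inclusion probabilities be at most $1/\mathrm{polylog}(d)$. We give a high-accuracy sampler in total variation that runs in time $\widetilde O(nd+nk^2)$, at every SNR, for Gaussian, Laplace, and other regular diffuse densities. The hypothesis can be read off from $\X^\top\X$. It holds for explicit matrices with $k\cdot\mathrm{polylog}(d)$ rows, including ones in which every set of $k$ columns is badly conditioned. The proof shows that the Gibbs sampler relaxes locally at typical signals, and then uses the martingale property of Bayesian updating to rule out bottlenecks.
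\end{abstract}

\tableofcontents

\section{Introduction}

In Bayesian sparse linear regression, we know a matrix $\X\in\R^{n\times d}$ and observe
\begin{equation}\label{eq:model}
\y=\X\vths+\vxi,\qquad \vxi\sim\Nor(\mathbf 0,\sigma^2\I_n),\qquad \vths\sim\pi:=\bigotimes_{i\in[d]}\big((1-q_i)\delta_0+q_i\mu\big).
\end{equation}
The law $\pi$ is the \emph{spike-and-slab} prior \cite{MB88}, $\mu$ is its diffuse density, and $k:=\|\q\|_1$ is the expected sparsity. Draws from the posterior $\pi(\cdot\mid\X,\y)$ quantify which variables may be active. Producing them is difficult because the posterior can spread over exponentially many supports.

Kumar, Sarkar, Tian, and Zhu \cite{KSTZ25} gave the first polynomial-time sampler that allows $n\ll d$ and every $\sigma>0$. Their theorem assumes that $\X$ is $(\eps,k^\star)$-RIP, meaning that the Gram matrix of any $k^\star$ columns is within $\eps$ of the identity, with
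\begin{equation}\label{eq:old}
k^\star=\Omega\big(k+\log\tfrac1\delta\big),\qquad \eps=O\Big(\frac{1}{(k+\log\frac1\delta)\log\frac d\delta}\Big).
\end{equation}
Here $\delta$ is the target error. Gaussian matrices satisfy this with about $k^3\log^3d$ rows. For Gaussian matrices, the same authors have since lowered the requirement to about $k^{1.5}\log^2d+k\log^3d$ \cite{KSTZ26}, the best bound we know of in the literature.

These guarantees are hard to apply to a given matrix. Certifying RIP is NP-hard \cite{BDMS13}, no explicit RIP matrices are known with $n$ close to $k$, and many standard dictionaries violate RIP. The classical condition that \emph{can} be checked is a bound on the \emph{coherence}, the largest correlation between two columns. But coherence $\eps$ controls all $k$-sparse vectors only when $\eps\lesssim1/k$, which forces $n\gtrsim k^2$ if $d\ge2n$. This leads to our main question.
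\begin{center}
\emph{Do small pairwise correlations alone permit efficient posterior sampling at every SNR,\\ even when the number of measurements is nearly linear in $k$?}
\end{center}

\subsection{Our results}

We answer this question positively. Below, $c$ is a small universal constant, $L=\Theta(\log\frac d\delta)$, and $\kb:=k+L$.

\begin{theorem}[informal, see Theorems~\ref{thm:poly} and~\ref{thm:fast}, Corollary~\ref{cor:coh}]\label{thm:intro}
Let $\mu$ be $\Nor(0,1)$ or $\mathrm{Lap}(0,1)$, let $\sigma>0$, and let $\delta\in(0,\frac12)$. Let $\X$ be any matrix with unit columns and coherence $\eps$, and suppose $\min(\|\q\|_\infty,k\eps)\le c/L$. In each case below, there is an algorithm whose output law is within total variation $\delta$ of $\pi(\cdot\mid\X,\y)$, with probability at least $1-\delta$ over $\vths$ and $\vxi$.
\begin{enumerate}
\item If $\eps\le c\,\kb^{-1/2}L^{-3/2}$, the algorithm runs in time $O(nd\kb L^4)$.
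\item If $\eps\le c\,\kb^{-1/2}L^{-2}$, the algorithm runs in time $O(ndL^3+n\kb^2L^4)$.
\end{enumerate}
\end{theorem}

In the standard setting $q_i=k/d$ and $d\ge2n$, the coherence bound is the only hypothesis. Indeed, the Welch bound $\eps^2\ge\frac{d-n}{n(d-1)}\ge\frac1d$ then gives $\|\q\|_\infty\le k\eps^2\le c/L$.

\textbf{Comparison with restricted isometry.} Coherence is RIP of order two. So Theorem~\ref{thm:intro} lowers the order in \eqref{eq:old} from about $k$ to $2$, and at the same time raises the allowed distortion from about $k^{-1}$ to about $k^{-1/2}$. For $k\ge L^2$, every matrix covered by Theorem~3 of \cite{KSTZ25} satisfies our second hypothesis once its columns are normalized. Our runtime is $\widetilde O(nd)$ for $k\le\sqrt d$, which includes the whole range $k^3\le n\le d$. For the Laplace density, we also remove the restriction $\sigma=O(1/k)$ and the polynomial dependence on $1/\delta$ in their Theorem~4.

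\textbf{Explicit designs.} The theorem covers matrices that are far from any restricted isometry.
\begin{itemize}
\item For a prime $p$, DeVore's matrix \cite{DeV07} has rows indexed by $\mathbb F_p^2$. Its columns are the normalized indicators of the graphs of $d$ polynomials of degree at most $\log_2d$, so $\eps\le(\log_2 d)/p$. Our second coherence bound holds for some $p=\Theta(\kb^{1/2}L^3)$, that is, with $n=O(\kb L^6)$ rows. Each column has inner product $p^{-1/2}$ with the normalized all-ones vector. Hence the Gram matrix of \emph{every} $k$ columns has condition number at least $k/p=\widetilde\Omega(\sqrt k)$.
\item For $n=4^m$, the identity concatenated with the normalized Walsh--Hadamard matrix has $\eps=n^{-1/2}$. Theorem~\ref{thm:intro} applies up to $\kb=\Theta(n/L^3)$. Yet some $2\sqrt n$ columns are linearly dependent, since the Walsh transform maps the indicator of an $m$-dimensional subspace of $\mathbb F_2^{2m}$ to the indicator of its dual.
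\end{itemize}

\textbf{Scope.} As in \cite{KSTZ25,KSTZ26}, the guarantee concerns data drawn from the model. Our formal theorem uses a condition on random supports that is weaker than the coherence bound. As a by-product, it covers Gaussian matrices with $O(\kb L^2)$ rows (Corollary~\ref{cor:gauss}), improving on \cite{KSTZ26}. We do not reach $n=O(k\log d)$. The exponent $\frac12$ in the coherence bound is the limit of our method: a matrix with $k/2$ rows can have coherence $O(\sqrt{\log(d)/k})$, and any $k$ of its columns are dependent.

\subsection{Overview of approach}

Our algorithm adds Gaussian noise to $\y$, removes it in small steps, and runs the Gibbs sampler after each step. The earlier analyses bound interactions uniformly over small supports. The examples above show that such bounds are false in our setting. What remains is that a posterior sample and the data have the same joint law as $(\vths,\y)$. In particular, the support of \emph{one} posterior sample is a random set with independent entries.

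\textbf{Curvature on the current support.} We bound the squared Gibbs generator from below by the Dirichlet form, following the integrated Bakry--\'Emery method \cite{BCDP06}. A two-site inequality (Lemma~\ref{lem:two}) turns the cross terms into a quadratic form on the columns that are active in the current sample. Large eigenvalues of their Gram matrix enter with a favorable sign. So we need only its smallest eigenvalue and its off-diagonal row norms, and coherence controls both on a random support.

\textbf{Ruling out bottlenecks.} Atypical supports leave a small additive error in this bound. It therefore shows that the chain settles quickly within a mode, but allows several modes. We track the mass outside the main mode as the noise decreases. This mass starts at zero, because the prior is a product measure. Local relaxation lets us replace any sparse cut by a much sparser one, which is still sparse for the previous posterior. Thus a minor mode at one step essentially lies in the minor modes of the previous step. Posterior probabilities are martingales, so the expected mass of those modes grows only by a small additive error per step.

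\textbf{Skipping idle updates.} Most Gibbs updates leave a zero coordinate at zero. We show that the local fields move little over about $k$ annealing steps. One pass over $\X$ then bounds all activation rates for those steps, and we simulate only $\widetilde O(k)$ updates per step.

\subsection{Related work}

\textbf{Spike-and-slab samplers.} The closest works are \cite{KSTZ25}, based on rejection sampling, and \cite{KSTZ26}, based on a down-up walk. Both begin with sparse recovery, which we do not use. Chen, Li, Tian, and Zhu \cite{CLTZ26} sped up the sampler of \cite{KSTZ25} through faster $\ell_\infty$ recovery. Earlier guarantees restrict the signal strength \cite{YWJ16} or take $n=\Omega(d)$ \cite{MW24}. Exchangeability of the signal and a posterior sample is also a main tool in \cite{JADPDT21,KSTZ25}.

\textbf{Random supports.} For estimation, it is well known that random supports avoid the $k^2$ barrier for incoherent matrices \cite{Tro08,CP09,BMW13}. The bounds of \cite{Tro08,CP09} involve the spectral norm as well as the coherence. Our Proposition~\ref{prop:coh} uses the decoupling strategy of \cite{Tro08}, after subtracting a positive semidefinite term that removes the large eigenvalues.

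\textbf{Curvature and annealing.} Bochner-type identities for jump processes were developed in \cite{BCDP06}, and the favorable sign of positive definite interactions is used in \cite{KKO13}. Wang \cite{Wan26} applies the integrated criterion to the Sherrington--Kirkpatrick model. Conductance bounds that ignore small sets go back to \cite{LS93}, and \cite{HMRW25} analyzes annealing through weak Poincar\'e inequalities. Our noise path is a stochastic localization process \cite{Eld13,EM22}. Annealing the measurement noise was used for posterior sampling with log-concave priors in \cite{XGP25}. The ingredients we add are the curvature bound on the current support and the martingale argument that makes it global.

\section{Preliminaries}

\subsection{Notation}

\textbf{General notation.} For a matrix, $\|\cdot\|$ is the operator norm and $\lambda_{\min}$ is the least eigenvalue. We write $\X_S$ for the columns indexed by $S$ and $\J_{ST}$ for a submatrix. For a measure $\rho$, we write $\rho(f):=\int f\,\mathrm d\rho$. The letter $C$ denotes universal constants that may change between lines. As in \cite{KSTZ25}, arithmetic and one-dimensional integration and sampling have unit cost.

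\textbf{Parameters.} Fix $d\ge2$, $\delta\in(0,\frac12)$, and a regularity parameter $K\ge1$. Set
\[L:=A\log(dK/\delta),\qquad \kb:=k+L,\]
where $A$ is a large universal constant. It is chosen last, and the constants in our estimates do not depend on it. We write $O^*(x)$ for a quantity bounded by $(dKL/\delta)^Cx$. For $A$ large enough, our final error $O^*(e^{-L/8})$ is at most $\delta^2$.

\begin{fact}[Matrix Chernoff; Theorem 3.6 and Lemma 5.8, \cite{Tro12}]\label{fact:ch}
Let $\mathbf Y_j$ be independent positive semidefinite matrices of dimension at most $d$, with $\|\mathbf Y_j\|\le W$. Except with probability $e^{-u}$, we have $\|\sum_j\mathbf Y_j\|\le2\|\sum_j\E\mathbf Y_j\|+W(u+\log d)$.
\end{fact}

\subsection{Spike-and-slab posterior sampling}

Call a law $\mu$ on $\R$ \emph{$K$-regular} if $\E_{a\sim\mu}|a|\le K$ and translating $\mu$ by any $x$ moves it by at most $K|x|$ in total variation. Such a law gives mass at most $Kx$ to any interval of length $x$. Both $\Nor(0,1)$ and $\mathrm{Lap}(0,1)$ are $1$-regular.

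\begin{model}\label{model}
We are given $\sigma>0$, a matrix $\X\in\R^{n\times d}$ with unit columns, and a prior $\pi=\bigotimes_i\nu_i$, where $\nu_i=(1-q_i)\delta_0+q_i\mu_i$ and each $\mu_i$ is $K$-regular. We observe $\y=\X\vths+\vxi$ for independent $\vths\sim\pi$ and $\vxi\sim\Nor(\mathbf0,\sigma^2\I_n)$. The task is to sample from $\pi(\cdot\mid\X,\y)$.
\end{model}

Columns with norms in $[\frac12,2]$ can be normalized by rescaling the coordinates, which at most doubles $K$. By Fact~\ref{fact:ch}, the support $S^\star:=\supp(\vths)$ has size at most $4\kb$ except with probability $e^{-3L}$.

\subsection{Conditions on the design}

Let $\J:=\X^\top\X-\I_d$, so the coherence is $\eps:=\max_{i,j}|J_{ij}|$. Our mixing analysis uses the following condition, where $c_0$ is a small universal constant.

\begin{assumption}\label{as}
We have $\eps\le c_0/L$. Moreover, with probability at least $1-e^{-L}$, the set $S=S^\star$ satisfies
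\begin{equation}\label{eq:good}
\lambda_{\min}(\J_{SS})\ge-\frac{c_0}L,\qquad \max_{i\in S}\sum_{j\in S}J_{ij}^2\le\frac{c_0}{L^2}.
\end{equation}
\end{assumption}

To certify it, let $\Q:=\mathrm{diag}(\q)$ and define
\[\alpha:=-\lambda_{\min}(\Q^{1/2}\J\Q^{1/2}),\qquad \beta^2:=\max_i\sum_jq_jJ_{ij}^2,\qquad b:=\beta+\eps\sqrt L.\]
The matrix $\Q^{1/2}\J\Q^{1/2}$ has trace zero, dominates $-\Q$, and has Frobenius norm at most $k\eps$. Also $\beta\le\eps\sqrt k$. Hence
\begin{equation}\label{eq:ab}
0\le\alpha\le\min(\|\q\|_\infty,k\eps),\qquad b\le\eps\sqrt{2\kb}.
\end{equation}
The next result is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:coh}
There is a universal $c>0$ such that Assumption~\ref{as} holds whenever $\alpha\le c/L$ and $b\le c/L^{3/2}$.
\end{proposition}

\subsection{The Gibbs sampler}\label{ssec:gibbs}

By the \emph{model at precision $t>0$} we mean a pair $(\vth,\y)$ drawn as in Model~\ref{model} with $\sigma^{-2}=t$. Let $\rho$ be its posterior, and put
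\[\g:=\sqrt t\,\X^\top(\y-\X\vth),\qquad \mathbf h:=\X^\top\y-\J\vth=\vth+t^{-1/2}\g.\]
Then $\g\sim\Nor(\mathbf0,\I+\J)$ is independent of $\vth$. The \emph{field} $h_i$ is a function of $(\y,\vth_{-i})$, and given these variables the law of $\theta_i$ is proportional to
\begin{equation}\label{eq:cond}
\exp(th_ia-ta^2/2)\,\nu_i(\mathrm da).
\end{equation}
Let $\vth^{(i)}$ be $\vth$ with coordinate $i$ redrawn from \eqref{eq:cond}. Given $\y$, the pair $(\vth,\vth^{(i)})$ is exchangeable. So $h_i-\theta_i$ and $h_i-\theta^{(i)}_i$ are both $\Nor(0,1/t)$, and
\begin{equation}\label{eq:jump}
\Pr\big[|\theta_i-\theta_i^{(i)}|>4\sqrt{L/t}\big]\le4e^{-2L}.
\end{equation}

The \emph{Gibbs sampler} redraws each coordinate at rate one. An update costs $O(n)$ if we maintain $\X\vth$. With $D_if:=f-\rho(f\mid\vth_{-i})$, the generator is $\cL=-\sum_iD_i$. The semigroup $P_s=e^{s\cL}$ is reversible for $\rho$, with Dirichlet form
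\[\cE(f):=\sum_i\rho\big((D_if)^2\big)=\frac12\sum_i\E\big[(f(\vth)-f(\vth^{(i)}))^2\mid\y\big].\]
For a set $B$, write $\cE(B):=\cE(\ind_B)$. The second formula gives $\cE(B\cup B')\le\cE(B)+\cE(B')$. For $f$ with values in $[0,1]$, it also gives, by Cauchy--Schwarz,
\begin{equation}\label{eq:coarea}
\int_0^1\cE(\{f>u\})\,\mathrm du=\frac12\sum_i\E\big[|f(\vth)-f(\vth^{(i)})|\mid\y\big]\le\sqrt{d\,\cE(f)}.
\end{equation}

A \emph{test function} is a measurable $[0,1]$-valued function of $\vth$, $\y$, and possibly further randomness independent of $(\vth,\y)$. The operations $\rho$, $P_s$, $\cE$, and $\Var_\rho$ act on $\vth$ alone, while $\E$ averages over everything.

\section{Posterior sampling in polynomial time}\label{sec:poly}

This section analyzes Algorithm~\ref{alg}, in which $c_1\le\frac14$ is a small universal constant. The number of levels is $N=O(\kb L^3)$. Section~\ref{ssec:local} proves local relaxation, and Section~\ref{ssec:path} compares consecutive posteriors. Section~\ref{ssec:global} combines them into a mixing bound, from which Section~\ref{ssec:proof} derives Theorem~\ref{thm:poly}.

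\begin{algorithm}
\caption{$\mathsf{AnnealedGibbs}(\X,\y,\sigma,\pi,\delta)$}\label{alg}
\begin{algorithmic}[1]
\State $t_{\max}\gets\min(\sigma^{-2},e^{2L})$, \ $t_1\gets\min(e^{-2L},t_{\max})$, \ $\gamma\gets c_1/(\kb L^2)$
\State Set $t_{\ell+1}\gets\min((1+\gamma)t_\ell,t_{\max})$ until reaching $t_N=t_{\max}$
\State $\y_N\gets\y+\Nor(\mathbf0,(t_N^{-1}-\sigma^2)\I_n)$
\State $\y_{\ell-1}\gets\y_\ell+\Nor(\mathbf0,(t_{\ell-1}^{-1}-t_\ell^{-1})\I_n)$ for $\ell=N,\dots,2$
\State Draw $\vth\sim\pi$
\For{$\ell=1,\dots,N$}
\State Update $\vth$ by running the Gibbs sampler for time $L$, with data $\y_\ell$ and precision $t_\ell$
\EndFor
\State \textbf{if} $\sigma\ge e^{-L}$ \textbf{then return} $\vth$
\State $S\gets\supp(\vth)$, \ $\mathbf G\gets\X_S^\top\X_S$ \Comment{Return $\mathbf0$ if $\mathbf G$ is singular.}
\State \Return a draw from $\Nor(\mathbf G^{-1}\X_S^\top\y,\sigma^2\mathbf G^{-1})$, padded with zeroes\label{line:last}
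\end{algorithmic}
\end{algorithm}

\subsection{Local relaxation}\label{ssec:local}

We start with two variables. The useful feature of the following inequality is that both integrands on its right side vanish wherever $x=0$.

\begin{lemma}\label{lem:two}
Let $m=m_1\otimes m_2$ and $\rho\propto e^{-x}m$ be probability measures on $\R^2$, where the function $x$ satisfies $\rho(e^{|x|})<\infty$. For bounded $f(a_1,a_2)$, let $F:=f-\rho(f\mid a_2)$ and $G:=f-\rho(f\mid a_1)$. Then
\[\rho(FG)\ge\rho\big((e^x-1)FG\big)-\rho\big(4\sinh^2(x/2)(F^2+G^2)\big).\]
\end{lemma}
\begin{proof}
We work in $L^2(m)$, which contains $z:=1-e^{-x}$. Let $A_i$ average out $a_i$ under $m_i$. These are commuting orthogonal projections, so $\Pi:=(I-A_1)(I-A_2)$ is an orthogonal projection too.

Since $A_1(e^{-x}F)=A_2(e^{-x}G)=0$, we have $A_1F=A_1(zF)$ and $A_2G=A_2(zG)$. Since $F-G$ is a sum of functions of one variable, $\Pi F=\Pi G=:H$. It follows that
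\[A_1G=G-H-(I-A_1)A_2(zG),\qquad A_2F=F-H-(I-A_2)A_1(zF).\]
Using $I=\Pi+A_1+A_2-A_1A_2$, we obtain
\begin{align*}
\langle F,G\rangle&=\|H\|^2+\langle zF,A_1G\rangle+\langle A_2F,zG\rangle-\langle zF,A_1A_2(zG)\rangle\\
&=2\langle zF,G\rangle+\|H\|^2-\langle zF+zG,H\rangle-\langle zF,(I-\Pi)(zG)\rangle\\
&\ge2\langle zF,G\rangle-\tfrac14\|zF+zG\|^2-\|zF\|\|zG\|\\
&\ge2\langle zF,G\rangle-\|zF\|^2-\|zG\|^2.
\end{align*}
Now substitute $m\propto e^x\rho$, and use $e^x(1-2z)=2-e^x$ and $e^xz^2=4\sinh^2(x/2)$.
\end{proof}

For the posterior, we will choose $x$ to vanish unless both coordinates are active, and to stay small even if they are far above the noise level.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{as}, at any precision $t>0$, every test function $f$ satisfies
\[\E\,\cE(P_sf)\le e^{-s}\,\E\,\cE(f)+O^*(e^{-L/2})\quad\text{for all }s\ge0.\]
In particular, $\E\,\cE(P_Lf)=O^*(e^{-L/2})$.
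\end{proposition}
\begin{proof}
It suffices to show that every test function satisfies
\begin{equation}\label{eq:bochner}
\E(\cL f)^2\ge\tfrac12\E\,\cE(f)-O^*(e^{-L/2}).
\end{equation}
Indeed, $P_sf$ is a test function and $\frac{\mathrm d}{\mathrm ds}\E\,\cE(P_sf)=-2\E(\cL P_sf)^2$. Gr\"onwall's inequality then gives the first claim, and $\cE(f)\le d$ gives the second. This proof does not use regularity of the $\mu_i$, so we may rescale to $t=1$.

\emph{Choice of $x$.} Let $R:=4\sqrt L$ and $\psi(a):=\mathrm{sign}(a)(|a|-R)_+$. Fix $i\ne j$, and let $\boldsymbol\Sigma$ be the Gram matrix of columns $i,j$. Put $(\tilde g_i,\tilde g_j)^\top:=\boldsymbol\Sigma^{-1}(g_i,g_j)^\top$. Then $\theta_i+\tilde g_i$ and $\theta_j+\tilde g_j$ are the least squares coefficients of $\y-\sum_{l\ne i,j}\theta_l\X_l$ on these two columns. So they depend only on $\y$ and the other coordinates. Define
\[x_{ij}:=J_{ij}\big(\theta_i-\psi(\theta_i+\tilde g_i)\big)\big(\theta_j-\psi(\theta_j+\tilde g_j)\big).\]
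Given $\y$ and the other coordinates, $x_{ij}$ differs from $J_{ij}\theta_i\theta_j$ by an affine function. Hence the conditional law of $(\theta_i,\theta_j)$ is proportional to $e^{-x_{ij}}$ times a product probability measure. Moreover, $|x_{ij}|\le\eps(2R^2+\tilde g_i^2+\tilde g_j^2)$, and $\tilde g_i,\tilde g_j$ are centered Gaussians of variance at most $2$. Since $\eps\le c_0/L$, we get $\E e^{2|x_{ij}|}\le C$.

Write $F_i:=D_if$. Lemma~\ref{lem:two}, applied conditionally to each pair, gives
\begin{gather*}
\E(\cL f)^2=\sum_i\E F_i^2+\sum_{i\ne j}\E F_iF_j\ge\E\,\cE(f)+\E V,\\
V:=\sum_{i\ne j}\Big((e^{x_{ij}}-1)F_iF_j-4\sinh^2(x_{ij}/2)(F_i^2+F_j^2)\Big).
\end{gather*}

\emph{Bounding $V$.} Let $\mathcal G$ be the event that $S:=\supp(\vth)$ satisfies \eqref{eq:good} and $\|\g\|_\infty\le R/2$. Then $\Pr[\mathcal G^c]=O^*(e^{-L})$. Each summand of $V$ has magnitude at most $Ce^{|x_{ij}|}$, so Cauchy--Schwarz gives $\E[|V|\ind_{\mathcal G^c}]=O^*(e^{-L/2})$.

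On $\mathcal G$, we have $|\tilde g_i-g_i|\le R|J_{ij}|$, and hence $|\tilde g_i|\le R$. Let $v_i:=\theta_i-\psi(\theta_i+g_i)$, which does not depend on the index $j$. Both $v_i$ and $\theta_i-\psi(\theta_i+\tilde g_i)$ have magnitude at most $2R$ and vanish for $i\notin S$. They differ by at most $R|J_{ij}|$, because $\psi$ is $1$-Lipschitz. Therefore $x_{ij}=0$ unless $i,j\in S$, and
\[|x_{ij}|\le4R^2|J_{ij}|\le1,\qquad |x_{ij}-J_{ij}v_iv_j|\le4R^2J_{ij}^2.\]
Taylor expansion and \eqref{eq:good} now give, on $\mathcal G$,
\[V\ge\sum_{i,j\in S}J_{ij}(v_iF_i)(v_jF_j)-CR^4\sum_{i,j\in S}J_{ij}^2(F_i^2+F_j^2)\ge-Cc_0\sum_iF_i^2.\]
Taking $c_0$ small proves \eqref{eq:bochner}.
\end{proof}

\subsection{The noise path}\label{ssec:path}

Let $\rho_\ell$ be the law of $\vths$ given $\y_1,\dots,\y_\ell$, with $\rho_0:=\pi$ and $t_0:=0$. These measures form a martingale. For $\ell\ge1$, the pair $(\vths,\y_\ell)$ follows the model at precision $t_\ell$. Its posterior is $\rho_\ell$, because the earlier observations are obtained from $\y_\ell$ by adding independent noise. We write $\cE_\ell$ for the Dirichlet form of $\rho_\ell$.

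Let $r_\ell$ be the total mass of $(\rho_\ell-2\rho_{\ell-1})_++(\rho_{\ell-1}-2\rho_\ell)_+$. For every $f$ with values in $[0,1]$,
\begin{equation}\label{eq:close}
\rho_\ell(f)\le2\rho_{\ell-1}(f)+r_\ell,\qquad \rho_{\ell-1}(f)\le2\rho_\ell(f)+r_\ell.
\end{equation}

\begin{lemma}\label{lem:path}
For every $\ell\in[N]$, we have $\E r_\ell=O^*(e^{-L})$.
\end{lemma}
\begin{proof}
The Gaussian vectors $t_\ell(\y_\ell-\X\vths)$ have cross-covariances $\min(t_\ell,t_{\ell'})\I_n$, so they have independent increments. Put $\Delta:=t_\ell-t_{\ell-1}$ and $\z:=t_\ell\y_\ell-t_{\ell-1}\y_{\ell-1}$, with $\y_0:=\mathbf0$. Given $\vths$ and the past, $\z$ has the density $p(\cdot\mid\vths)$ of $\Nor(\Delta\X\vths,\Delta\I_n)$.

By Bayes' rule, $\frac{\mathrm d\rho_\ell}{\mathrm d\rho_{\ell-1}}(\vth)=p(\z\mid\vth)/p(\z)$, where $p(\z)$ is the average of $p(\z\mid\cdot)$ under $\rho_{\ell-1}$. Let $\vth,\vtt$ be independent draws from $\rho_{\ell-1}$, and put $v:=\Delta\|\X(\vth-\vtt)\|_2^2$. By convexity and symmetry,
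\begin{align*}
\E r_\ell&=\E\int\Big(\big(p(\z\mid\vth)-2p(\z)\big)_++\big(p(\z)-2p(\z\mid\vth)\big)_+\Big)\mathrm d\z\\
&\le2\,\E\int\big(p(\z\mid\vth)-2p(\z\mid\vtt)\big)_+\mathrm d\z\le2\,\Pr\big[\Nor(v/2,v)>\log2\big].
\end{align*}
For fixed $v\le\frac1{8L}$, the last probability is at most $e^{-L}$. It remains to show $\Pr[v>\frac1{8L}]=O^*(e^{-L})$.

For $\ell=1$, this follows from Markov's inequality, since $\E\sqrt v\le2e^{-L}\E\|\vths\|_1\le2dKe^{-L}$.

For $\ell\ge2$, each of $\y_{\ell-1}-\X\vth$ and $\y_{\ell-1}-\X\vtt$ has marginal law $\Nor(\mathbf0,\I_n/t_{\ell-1})$. There are at most $(d+1)^{8\kb}$ subspaces spanned by at most $8\kb$ columns. By a $\chi^2$ tail bound and a union bound, except with probability $e^{-L}$, the projections of both residuals onto all these subspaces have squared norm at most $C\kb L/t_{\ell-1}$. Except with probability $2e^{-3L}$, their difference $\X(\vtt-\vth)$ lies in one of the subspaces. Then $v\le C\gamma\kb L\le\frac1{8L}$, for $c_1$ small.
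\end{proof}

\subsection{From local relaxation to mixing}\label{ssec:global}

\begin{proposition}\label{prop:mix}
Under Assumption~\ref{as}, for each $\ell\in[N]$, every test function $f$ at precision $t_\ell$ satisfies
\begin{align}
\E\,\rho_\ell\big(|P_Lf-\rho_\ell(f)|\big)&=O^*(e^{-L/8}),\label{eq:mix}\\
\E\,\Var_{\rho_\ell}(f)&\le2\,\E\,\cE_\ell(f)+O^*(e^{-L/8}).\label{eq:poin}
\end{align}
\end{proposition}
\begin{proof}
Let $M:=e^{L/8}$. We measure the mass behind bottlenecks by\footnote{Both terms are continuous in the pseudometric $\rho_\ell(B\triangle B')$. So the supremum may be taken over a countable algebra generating the Borel sets, and near-maximizers can be selected measurably.}
\[\Phi_\ell:=\sup_B\Big\{\min\big(\rho_\ell(B),\rho_\ell(B^c)\big)-M\cE_\ell(B)\Big\}\ge0.\]
The main task is to show $\E\Phi_\ell=O^*(e^{-L/8})$.

\emph{Step 1: a near-maximizer with negligible boundary.} We construct sets $B_\ell$ and errors $e_\ell\ge0$ with
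\begin{equation}\label{eq:pure}
\rho_\ell(B_\ell)\le\tfrac12,\qquad \Phi_\ell\le\rho_\ell(B_\ell)+e_\ell,\qquad M\cE_\ell(B_\ell)\le e_\ell,\qquad \E e_\ell=O^*(e^{-L/8}).
\end{equation}
The Efron--Stein inequality gives $\rho_0(B)\rho_0(B^c)\le\cE_0(B)$. So $\Phi_0=0$, and we take $B_0=\emptyset$ and $e_0=0$.

For $\ell\ge1$, choose $B$ attaining the supremum to within $1/M$. Necessarily $\cE_\ell(B)\le1/M$. Let $U_\ell$ be an independent uniform variable on $[0,1]$, and set
\[\widetilde B:=\{P_L\ind_B>U_\ell\},\qquad e_\ell:=\frac1M+\rho_\ell(B\triangle\widetilde B)+M\cE_\ell(\widetilde B).\]
Let $B_\ell$ be whichever of $\widetilde B,\widetilde B^c$ has smaller mass. It is a function of $(\y_\ell,U_\ell)$, and the first three properties in \eqref{eq:pure} hold by construction.

The average of $\rho_\ell(B\triangle\widetilde B)$ over $U_\ell$ is $\rho_\ell(|P_L\ind_B-\ind_B|)$. This is the probability that the stationary chain is on different sides of $B$ at times $0$ and $L$. It is at most the expected number of crossings, $2L\cE_\ell(B)\le2L/M$. Also, \eqref{eq:coarea} and Proposition~\ref{prop:local} give
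\[\E\,\cE_\ell(\widetilde B)\le\sqrt{d\,\E\,\cE_\ell(P_L\ind_B)}=O^*(e^{-L/4}).\]
These two bounds give the last property.

\emph{Step 2: consecutive levels.} Conditional expectations minimize squared error. So we can bound $\cE_{\ell-1}(B_\ell)$ by inserting the conditional expectations under $\rho_\ell$. With \eqref{eq:close}, this gives
\[\cE_{\ell-1}(B_\ell)\le2\cE_\ell(B_\ell)+dr_\ell.\]
Let $T:=B_{\ell-1}\cup B_\ell$ and $w_\ell:=2e_{\ell-1}+2e_\ell+Mdr_\ell$. By subadditivity and \eqref{eq:pure},
\[\min\big(\rho_{\ell-1}(T),\rho_{\ell-1}(T^c)\big)\le\Phi_{\ell-1}+M\cE_{\ell-1}(T)\le\rho_{\ell-1}(B_{\ell-1})+w_\ell.\]
Define $Z_\ell:=\min(\rho_\ell(B_\ell),\frac1{10})$. We claim that
\begin{equation}\label{eq:Z}
\rho_{\ell-1}(B_{\ell-1})<\tfrac1{10}\quad\Longrightarrow\quad Z_\ell\le\rho_\ell(B_{\ell-1})+2w_\ell+r_\ell.
\end{equation}
If $T$ attains the minimum, then $\rho_{\ell-1}(B_\ell\setminus B_{\ell-1})\le w_\ell$, and \eqref{eq:close} proves the claim. If $T^c$ attains it, then $\rho_{\ell-1}(B_\ell^c)\le2\rho_{\ell-1}(B_{\ell-1})+w_\ell$. Hence $\frac12\le\rho_\ell(B_\ell^c)\le\frac4{10}+2w_\ell+r_\ell$. This gives $2w_\ell+r_\ell\ge\frac1{10}\ge Z_\ell$, and the claim holds again.

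\emph{Step 3: the martingale property.} The set $B_{\ell-1}$ is determined by $(\y_{\ell-1},U_{\ell-1})$, so
\[\E\big[\rho_\ell(B_{\ell-1})\mid\y_1,\dots,\y_{\ell-1},U_{\ell-1}\big]=\rho_{\ell-1}(B_{\ell-1}).\]
When the premise of \eqref{eq:Z} holds, the right side equals $Z_{\ell-1}$. When it fails, $Z_\ell\le\frac1{10}=Z_{\ell-1}$. Therefore $\E Z_\ell\le\E Z_{\ell-1}+\E[2w_\ell+r_\ell]$. Summing over at most $N=O^*(1)$ levels and using Lemma~\ref{lem:path} gives $\E Z_\ell=O^*(e^{-L/8})$. Since $\Phi_\ell\le5Z_\ell+e_\ell$, we conclude that $\E\Phi_\ell=O^*(e^{-L/8})$.

\emph{Step 4: mixing.} Let $\phi:=P_Lf$. Comparing with an independent copy and using \eqref{eq:coarea},
\[\rho_\ell\big(|\phi-\rho_\ell(\phi)|\big)\le2\int_0^1\rho_\ell(\phi>u)\,\rho_\ell(\phi\le u)\,\mathrm du\le2\Phi_\ell+2M\sqrt{d\,\cE_\ell(\phi)}.\]
Taking expectations and applying Proposition~\ref{prop:local} proves \eqref{eq:mix}. Finally,
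\[\Var_{\rho_\ell}(f)=\Var_{\rho_\ell}(\phi)+2\int_0^L\cE_\ell(P_sf)\,\mathrm ds.\]
Bounding the first term by \eqref{eq:mix} and the second by Proposition~\ref{prop:local} proves \eqref{eq:poin}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}\label{ssec:proof}

Let $\omega_\ell$ be the law of the state of Algorithm~\ref{alg} after level $\ell$, given $\y_1,\dots,\y_N$.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{as}, $\E\,\tv(\omega_\ell,\rho_\ell)=O^*(e^{-L/8})$ for all $\ell\le N$.
\end{lemma}
\begin{proof}
Let $P_L$ be the kernel used at level $\ell$. Kernels contract total variation, so
\[\tv(\omega_\ell,\rho_\ell)\le\tv(\omega_{\ell-1},\rho_{\ell-1})+\tv(\rho_{\ell-1}P_L,\rho_\ell).\]
Put $f:=\min(1,\frac12\frac{\mathrm d\rho_{\ell-1}}{\mathrm d\rho_\ell})$. This is a test function at precision $t_\ell$, whose extra randomness is the noise that produces $\y_{\ell-1}$ from $\y_\ell$. We have $\rho_{\ell-1}=2f\rho_\ell+\kappa$ for a nonnegative measure $\kappa$ of mass $1-2\rho_\ell(f)\le r_\ell$. By reversibility, $\rho_{\ell-1}P_L=2(P_Lf)\rho_\ell+\kappa P_L$. Hence
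\[\tv(\rho_{\ell-1}P_L,\rho_\ell)\le\rho_\ell\big(|P_Lf-\rho_\ell(f)|\big)+r_\ell.\]
Apply \eqref{eq:mix} and Lemma~\ref{lem:path}, and sum over the levels starting from $\omega_0=\rho_0$.
\end{proof}

\begin{theorem}\label{thm:poly}
In Model~\ref{model}, suppose Assumption~\ref{as} holds. For every $\sigma>0$, there is an algorithm running in time $O(nd\kb L^4)$ whose output law $\pi'$ satisfies $\tv(\pi',\pi(\cdot\mid\X,\y))\le\delta$, with probability at least $1-\delta$ over $\vths$ and $\vxi$.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg}. The quantity $\E\,\tv(\pi',\pi(\cdot\mid\X,\y))$ equals the distance between the joint laws of $(\y,\text{output})$ and $(\y,\vths)$. We show that it is $O^*(e^{-L/8})\le\delta^2$, and the accuracy claim then follows from Markov's inequality. If $\sigma\ge e^{-L}$, then $\y_N=\y$ and Lemma~\ref{lem:track} gives this bound. So suppose $\sigma<e^{-L}$, in which case $t_N=e^{2L}$.

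\emph{The support is correct.} Label each subset of $[d]$ with an independent fair bit, and let $f(\vth)$ be the label of $\supp(\vth)$. For independent $\vth,\vtt\sim\rho_N$,
\[\E\,\Var_{\rho_N}(f)=\tfrac14\Pr[\supp(\vth)\ne\supp(\vtt)].\]
By exchangeability, \eqref{eq:jump}, and regularity,
\[\E\,\cE_N(f)\le\sum_i\Pr[\theta_i\ne0=\theta_i^{(i)}]\le\sum_i\Big(\Pr\big[0<|\theta_i|\le4\sqrt Le^{-L}\big]+4e^{-2L}\Big)=O^*(e^{-L}).\]
By \eqref{eq:poin}, the two supports differ with probability $O^*(e^{-L/8})$. Given $\y_1,\dots,\y_N$, the signal and the state of the algorithm are independent, with laws $\rho_N$ and $\omega_N$. So Lemma~\ref{lem:track} gives $\Pr[S\ne S^\star]=O^*(e^{-L/8})$. We may therefore analyze Line~\ref{line:last} with $S^\star$ in place of $S$.

\emph{The coefficients are correct.} Condition on $S^\star=S$ for a set $S$ satisfying \eqref{eq:good}, so that $\mathbf G\succeq\frac12\I$. The component of $\y$ orthogonal to the span of $\X_S$ is independent noise. The remaining component is equivalent to $\mathbf G^{-1}\X_S^\top\y=\vths_S+\w$, where $\w\sim\Nor(\mathbf0,\sigma^2\mathbf G^{-1})$ is independent of $\vths_S$. The output is $\vths_S+\w-\w'$ for an independent copy $\w'$ of $\w$. It thus suffices to compare the laws of $(\vths_S+\w,\w)$ and $(\vths_S+\w,\w')$. By regularity, each is within $K\,\E\|\w\|_1\le2Kd\sigma=O^*(e^{-L})$ of the law of $(\vths_S,\w)$.

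\emph{Runtime.} The number of Gibbs updates is Poisson with mean $dLN=O(d\kb L^4)$, and each costs $O(n)$. Generating the $\y_\ell$ costs $O(nN)$. The final step costs $O(n|S|^2)$, where $|S|\le\min(n,d,4\kb)$ except with probability $O^*(e^{-L/8})$. We return $\mathbf0$ if the stated time budget is exceeded, which adds $O^*(e^{-L/8})$ to the error.
\end{proof}

\section{Posterior sampling in near-linear time}

We now simulate Algorithm~\ref{alg} faster. Throughout this section, Assumption~\ref{as} holds and $b\le c/L^2$ for a small universal $c$. Section~\ref{ssec:fields} shows that the fields concentrate, and Section~\ref{ssec:fast} uses this to skip idle updates.

\subsection{Concentration of the fields}\label{ssec:fields}

We use the notation of Section~\ref{ssec:gibbs}. The coordinates of $\g$ are dependent, but any $\lceil L\rceil$ of them are close enough to independent for a Chernoff-type bound.

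\begin{lemma}\label{lem:weak}
Let $F_j=F_j(\theta_j,g_j)\in[0,1]$, and let $w_j\in[0,W]$ be fixed weights. Except with probability $O^*(e^{-L})$,
\[\sum_jw_jF_j\le C\Big(\sum_jw_j\E F_j+WL\Big).\]
\end{lemma}
\begin{proof}
Let $m:=\lceil L\rceil$ and $Y:=\sum_jw_jF_j\ind_{|g_j|\le2\sqrt L}$. If $|U|\le m$, then $\|\J_{UU}\|\le m\eps\le\frac1{2L}$. So on $[-2\sqrt L,2\sqrt L]^U$, the density of $\g_U$ is at most $2^{m/2}e^{2m}$ times the standard Gaussian density. Expanding $Y^m$ gives $\E Y^m\le C^m\E\widetilde Y^m$, where $\widetilde Y$ is the same sum with independent $g_j$.

The summands of $\widetilde Y$ are independent and lie in $[0,W]$. Hence $\E\widetilde Y^a\le\E\widetilde Y\cdot\E(\widetilde Y+W)^{a-1}$ for integers $a\ge1$. Induction and Minkowski's inequality give $\E\widetilde Y^m\le(\E\widetilde Y+mW)^m$. Now apply Markov's inequality to $Y^m$, and use $\Pr[\|\g\|_\infty>2\sqrt L]\le2de^{-2L}$.
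\end{proof}

Next we apply the Gromov--Milman argument \cite{GM83} to \eqref{eq:poin}.

\begin{lemma}\label{lem:field}
For $\ell\in[N]$, let $\vc_\ell$ be the vector of coordinatewise medians of $\J\vth$ under $\rho_\ell$. Then
\[\Pr\big[\|\J\vths-\vc_\ell\|_\infty>(Lt_\ell)^{-1/2}\big]=O^*(e^{-L/8}).\]
\end{lemma}
\begin{proof}
Work in the model at precision $t_\ell$. Fix $i$ and a sign, and let $Y:=\pm2L^{3/2}\sqrt{t_\ell}\,(\J\vth-\vc_\ell)_i$. For an integer $a\ge0$, put $\tau_a:=\Pr[Y>a]$ and $f:=\min(1,(Y-a)_+)$. Since $\rho_\ell(f=0)\ge\frac12$, we have $\E\,\Var_{\rho_\ell}(f)\ge\tau_{a+1}/2$.

By exchangeability, $\E\,\cE_\ell(f)=\sum_j\E(f(\vth)-f(\vth^{(j)}))_+^2$. The $j$th term vanishes unless $Y>a$ and one of $\theta_j,\theta_j^{(j)}$ is nonzero. Outside the event in \eqref{eq:jump}, it is at most $64L^4J_{ij}^2$.

Let $F_j$ be the probability, given $(\vth,\y_\ell)$, that one of $\theta_j,\theta_j^{(j)}$ is nonzero. By \eqref{eq:cond}, it is a function of $(\theta_j,g_j)$, and $\E F_j\le2q_j$. Lemma~\ref{lem:weak} gives $\sum_jJ_{ij}^2F_j\le Cb^2$ except with probability $O^*(e^{-L})$. Bounding each term by $1$ on the exceptional events, we obtain
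\[\E\,\cE_\ell(f)\le CL^4b^2\tau_a+O^*(e^{-L}).\]
For $c$ small, \eqref{eq:poin} now yields $\tau_{a+1}\le\tau_a/e+O^*(e^{-L/8})$. Thus $\Pr[Y>2L]\le\tau_{\lceil L\rceil}=O^*(e^{-L/8})$. A union bound over $i$ and the sign finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{ssec:fast}

\begin{theorem}\label{thm:fast}
In Model~\ref{model}, suppose $\alpha\le c/L$ and $b\le c/L^2$ for a sufficiently small universal $c>0$. Then the guarantee of Theorem~\ref{thm:poly} can be achieved in time $O(ndL^3+n\kb^2L^4)$.
\end{theorem}
\begin{proof}
Assumption~\ref{as} holds by Proposition~\ref{prop:coh}. Let $p_i(u,t)$ be the probability of a nonzero value under the law proportional to $e^{ua-ta^2/2}\nu_i(\mathrm da)$. Either $p_i\equiv1$, or its odds are convex in $u$ and nonincreasing in $t$. For a state $\vth$ at level $\ell$, with fields $\mathbf h=\X^\top\y_\ell-\J\vth$, define
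\[\bar p_i:=\max_\pm\,p_i\big(t_\ell h_i\pm8\sqrt{t_\ell/L},\,t_\ell\big).\]
These two properties of the odds imply
\begin{equation}\label{eq:env}
p_i(u,t)\le\bar p_i\quad\text{whenever }t\ge t_\ell\text{ and }|u-t_\ell h_i|\le8\sqrt{t_\ell/L}.
\end{equation}

\emph{Implementation.} Run level $1$ directly. Split the remaining levels into $O(L^3)$ blocks of at most $\lceil\kb\rceil$ consecutive levels. Before each block, compute all $\bar p_i$ from the final state of the preceding level, and build a table for sampling indices in proportion to them. This takes $O(nd)$ time.

Within the block, update each nonzero coordinate at rate one, as before. Activate zero coordinates by Poisson thinning: propose each index $i$ at rate $\bar p_i$, and ignore the proposal if $\theta_i\ne0$. Otherwise compute its current activation probability $p_i$. With probability $\min(1,p_i/\bar p_i)$, draw $\theta_i$ from \eqref{eq:cond} conditioned to be nonzero.

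This process has the same jump rates as the Gibbs sampler while $p_i\le\bar p_i$ for all zero coordinates. Couple the two processes until that condition fails. It remains to bound the failure probability along Algorithm~\ref{alg}, and to count events.

\emph{All visited states are typical.} Let $\mathcal T_\ell$ be the set of states $\vth$ such that, at level $\ell$,
\[|\supp(\vth)|\le4\kb,\qquad\|\mathbf h-\vth\|_\infty\le2\sqrt{L/t_\ell},\qquad\|\J\vth-\vc_\ell\|_\infty\le(Lt_\ell)^{-1/2},\qquad\sum_i\bar p_i\le C\kb.\]
We claim that $\Pr[\vths\notin\mathcal T_\ell]=O^*(e^{-L/8})$. The first three conditions follow from Fact~\ref{fact:ch}, a Gaussian tail bound, and Lemma~\ref{lem:field}. For the fourth, note that $\E\,p_i(t_\ell h_i,t_\ell)=q_i$ at the state $\vths$. The shifts defining $\bar p_i$ amount to shifting $g_i$ by $\pm8/\sqrt L$. On $[-2\sqrt L,2\sqrt L]$, this multiplies its density by at most $e^{16}$. Hence $\E\bar p_i\le Cq_i+Ce^{-L}$, and Lemma~\ref{lem:weak} proves the claim.

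Started from $\rho_\ell$, the Gibbs sampler visits $\mathcal T_\ell^c$ within time $L$ with probability at most $(1+dL)\rho_\ell(\mathcal T_\ell^c)$. Started from $\omega_{\ell-1}$, by \eqref{eq:close} this probability is at most
\[2(1+dL)\rho_\ell(\mathcal T_\ell^c)+r_\ell+\tv(\omega_{\ell-1},\rho_{\ell-1}).\]
Sum over $\ell$ and use Lemmas~\ref{lem:path} and~\ref{lem:track}. Except with probability $O^*(e^{-L/8})$, for every $\ell$, the set $\mathcal T_\ell$ contains $\vths$ and every state visited at level $\ell$.

\emph{The rate bounds are valid.} Consider a level $\ell$, and use hats for the level and state that precede its block. Then $\hat t\le t_\ell\le(1+L^{-2})\hat t$. So each entry of $\X^\top(\y_\ell-\hat\y)$ is a centered Gaussian of variance at most $1/(L^2\hat t)$. Except with probability $O^*(e^{-L})$, all these entries, for all $\ell$, have magnitude at most $2(L\hat t)^{-1/2}$.

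Let $\vth$ be visited at level $\ell$. The triangle inequality through $\vc_\ell$, $\J\vths$, and $\hat\vc$ gives $\|\J(\vth-\hat{\vth})\|_\infty\le4(L\hat t)^{-1/2}$. Thus $\|\mathbf h-\hat{\mathbf h}\|_\infty\le6(L\hat t)^{-1/2}$. If $\theta_i=0$, then also $|h_i|\le2(L/\hat t)^{1/2}$, and so
\[|t_\ell h_i-\hat t\hat h_i|\le\hat t\,|h_i-\hat h_i|+(t_\ell-\hat t)|h_i|\le8(\hat t/L)^{1/2}.\]
By \eqref{eq:env}, the coupling never fails on these events.

\emph{Runtime.} On the same events, the total event rate is $O(\kb)$ throughout the simulated time $LN$. A Poisson tail bound gives $O(\kb LN)=O(\kb^2L^4)$ events, except with probability $e^{-L}$. Each costs $O(n)$. Level $1$ and the block preparations cost $O(ndL^3)$. Generating the $\y_\ell$ and running Line~\ref{line:last} do not dominate. We stop at the time budget as in Theorem~\ref{thm:poly}, and the total expected error remains $O^*(e^{-L/8})\le\delta^2$.
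\end{proof}

Combining \eqref{eq:ab} and Proposition~\ref{prop:coh} with Theorems~\ref{thm:poly} and~\ref{thm:fast} gives the formal version of Theorem~\ref{thm:intro}.

\begin{corollary}\label{cor:coh}
There is a universal $c>0$ with the following property. In Model~\ref{model}, suppose $\min(\|\q\|_\infty,k\eps)\le c/L$. The guarantee of Theorem~\ref{thm:poly} can be achieved in time $O(nd\kb L^4)$ if $\eps\le c\,\kb^{-1/2}L^{-3/2}$, and in time $O(ndL^3+n\kb^2L^4)$ if $\eps\le c\,\kb^{-1/2}L^{-2}$.
\end{corollary}

\appendix
\section{Helper results on random supports}\label{app}

In this appendix, $S$ contains each $i$ independently with probability $q_i$. We first prove a bound in the style of \cite{Tro08} that allows unequal probabilities.

\begin{lemma}\label{lem:sub}
Let $\mh\in\R^{d\times d}$ be symmetric with zero diagonal. Suppose $\|\Q^{1/2}\mh\Q^{1/2}\|\le\alpha'$, the columns of $\Q^{1/2}\mh$ have norm at most $\beta'$, and $|H_{ij}|\le\eps'$ for some $\eps'>0$. Then $\|\mh_{SS}\|\le C(\alpha'+\beta'\sqrt L+\eps'L)$, except with probability $O^*(e^{-3L})$.
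\end{lemma}
\begin{proof}
Let $S'$ be an independent copy of $S$. We apply Fact~\ref{fact:ch} with $u=3L$ to three kinds of sums: the scalars $\sum_{i\in S}H_{ij}^2$, the outer products of the columns of $\Q^{1/2}\mh$ indexed by $S$, and, given $S$, the outer products of the columns of $\mh_{S,[d]}$ indexed by $S'$. Except with probability $(d+2)e^{-3L}$, this gives
\begin{gather*}
\max_j\sum_{i\in S}H_{ij}^2\le2\beta'^2+4L\eps'^2,\qquad\|\mh_{S,[d]}\Q^{1/2}\|^2\le2\alpha'^2+4L\beta'^2,\\
\|\mh_{SS'}\|^2\le2\|\mh_{S,[d]}\Q^{1/2}\|^2+4L\max_j\sum_{i\in S}H_{ij}^2.
\end{gather*}
On this event, $\|\mh_{SS'}\|\le\Lambda:=C(\alpha'+\beta'\sqrt L+\eps'L)$. In all cases, $\|\mh_{SS'}\|\le d\eps'$.

Let $U$ be a uniformly random subset of $[d]$. As $\mh$ has zero diagonal, $\mh_{SS}=4\,\E_U\mh_{S\cap U,S\setminus U}$ after padding with zeroes. For fixed $U$, the matrix inside the expectation has the law of a submatrix of $\mh_{SS'}$. Jensen's inequality gives
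\[\E\big(\tfrac14\|\mh_{SS}\|-\Lambda\big)_+\le\E\big(\|\mh_{SS'}\|-\Lambda\big)_+\le d(d+2)\eps'e^{-3L}.\]
By Markov's inequality, $\|\mh_{SS}\|\le4\Lambda+4\eps'$ except with probability $O^*(e^{-3L})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coh}]
We may assume $\eps>0$. First, $\eps\le b\le c/L$. Next, Fact~\ref{fact:ch} gives $\max_i\sum_{j\in S}J_{ij}^2\le4b^2\le4c^2/L^3$, except with probability $de^{-3L}$.

For the least eigenvalue, let $\mb:=\Q^{1/2}\J\Q^{1/2}$ and $\tau:=2\alpha+b\sqrt L$, so that $\mb+\tau\I\succeq\frac\tau2\I$. Define
\[\J':=\J-\J\Q^{1/2}(\mb+\tau\I)^{-1}\Q^{1/2}\J\preceq\J.\]
The entries of the subtracted matrix have magnitude at most $2\beta^2/\tau\le2\beta/\sqrt L$. Furthermore,
\[\Q^{1/2}\J'=\tau(\mb+\tau\I)^{-1}\Q^{1/2}\J,\qquad\Q^{1/2}\J'\Q^{1/2}=\tau(\mb+\tau\I)^{-1}\mb.\]
The first matrix has columns of norm at most $2\beta$. The second has norm at most $\tau$, since $|\lambda/(\lambda+\tau)|\le1$ for $\lambda\ge-\tau/2$. So the off-diagonal part $\mh$ of $\J'$ satisfies Lemma~\ref{lem:sub} with
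\[\alpha'=\tau+2\beta/\sqrt L,\qquad\beta'=2\beta,\qquad\eps'=\eps+2\beta/\sqrt L.\]
Except with probability $O^*(e^{-3L})$, we conclude that
\[\lambda_{\min}(\J_{SS})\ge\lambda_{\min}(\J'_{SS})\ge-\|\mh_{SS}\|-2\beta/\sqrt L\ge-C(\alpha+b\sqrt L)\ge-2Cc/L.\]
The total failure probability is at most $e^{-L}$ for $A$ large. Taking $c$ small relative to $c_0$ finishes the proof.
\end{proof}

Finally, for Gaussian matrices we can verify Assumption~\ref{as} directly.

\begin{corollary}\label{cor:gauss}
Let $\X$ have i.i.d.\ $\Nor(0,\frac1n)$ entries, with $n\ge C\kb L^2$ for a large universal $C$. With probability at least $1-\delta$, its columns have norms in $[\frac12,2]$ and its column normalization satisfies Assumption~\ref{as}. Hence Theorem~\ref{thm:poly} applies.
\end{corollary}
\begin{proof}
For any fixed $m$ columns, all singular values lie within $(\sqrt m+u)/\sqrt n$ of $1$, except with probability $2e^{-u^2/2}$ \cite[Corollary 5.35]{Ver10}. Take $u=\sqrt{6L}$. For each fixed $T$ with $|T|\le4\kb$, except with probability $2e^{-3L}$, the columns in $T$ have norms in $[\frac12,2]$ and the normalized matrix has $\|\J_{TT}\|\le c_0/L$. The latter bound implies \eqref{eq:good} for $T$.

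A union bound over pairs controls all column norms and the coherence. For the random set $S$, the probability over $(\X,S)$ that \eqref{eq:good} fails is at most $3e^{-3L}$. By Markov's inequality, the failure probability given $\X$ exceeds $e^{-L}$ with probability at most $3e^{-2L}$.
\end{proof}

\end{document}
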